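# A SHORT PROOF OF THE OPTIMALITY OF FORWARD IMPROVEMENT ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Irle (2006) showed that forward improvement iteration solves the optimal stopping problem for a homogeneous Markov sequence, provided that expected pay-offs exist and are continuous along increasing sequences of stopping rules. We give a short proof under the same assumptions, on an arbitrary state space and with infinite expectations allowed. One inequality shows both that the iterates improve and that the $k$th iterate is at least as good as every rule bounded by $k$. Optimality follows on letting $k\to\infty$.

*Keywords:* Optimal stopping; forward improvement iteration; policy iteration

2020 Mathematics Subject Classification: Primary 60G40; 60J05

## 1. Introduction

Suppose that we observe a sequence $Z_0,Z_1,\ldots$ in a measurable space $(S,\mathcal S)$ which is homogeneous Markov with respect to a filtration $(\mathcal A_n)_n$ and starts at $z$ under $\mathrm P_z$. A measurable function $g\colon S\to\mathbb R$ determines the pay-offs

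$$X_n=g(Z_n),\qquad X_\infty=\limsup_n X_n .$$

Stopping rules take values in $\{0,1,\ldots,\infty\}$. Throughout, $\mathrm E_zX_\sigma$ is assumed to exist in $[-\infty,\infty]$ for every state $z$ and every stopping rule $\sigma$. The problem is to attain

$$v(z)=\sup_\sigma \mathrm E_zX_\sigma .$$

*Forward improvement iteration* (FII), a form of the policy improvement of Howard (1960), was introduced by Irle (1980) and carried over to the state space by Irle (2006). For $B\in\mathcal S$, and with $\inf\varnothing=\infty$, put

$$\tau_n(B)=\inf\{m\ge n\colon Z_m\in B\},\qquad \tau(B)=\tau_0(B).$$

One step of FII discards the states of $B$ at which it pays to wait for the next visit to $B$. What remains is

$$B^*=\{z\in B\colon g(z)\ge \mathrm E_zX_{\tau_1(B)}\}.$$

The algorithm generates the sets

$$B^0=S,\qquad B^{k+1}=(B^k)^*,\qquad F=\bigcap_kB^k .$$

Theorem 2 of Irle (2006) states that, under a continuity condition, the values of the rules $\tau(B^k)$ increase to that of $\tau(F)$, and $\tau(F)$ is optimal. The proof outlined there has four steps. It is written out, for an extended algorithm on a countable state space, by Christensen *et al.* (2021). Miclo and Villeneuve (2021) treat countable chains in continuous time with nonnegative discounted pay-offs, and show that the limit of the values is an excessive majorant. Related constructions are due to Sonin (1999) and Presman (2011).

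Our purpose is to prove Irle's theorem from a single inequality: $\tau(B^*)$ is at least as good as both $\tau_0(B)$ and $\tau_1(B)$. The idea behind this, that policy iteration keeps ahead of value iteration, is classical in discounted dynamic programming; see Puterman (1994, Section 6.4). Improvement inequalities of the same kind were obtained for a related algorithm with finite horizon by Kolodko and Schoenmakers (2006), whose results were extended to an infinite-horizon setting by Dekker *et al.* (2023).

The proof, which uses none of these results, is given in Section 2. Two consequences are noted in Section 3, and Section 4 compares the argument with the earlier ones.

## 2. Markovian stopping problems

For $B\in\mathcal S$, define the measurable functions

$$h_B(z)=\mathrm E_zX_{\tau_0(B)},\qquad c_B(z)=\mathrm E_zX_{\tau_1(B)} .$$

Thus $h_S=g$ and $B^*=B\cap\{g\ge c_B\}$. Since $X_\infty$ is unchanged by a shift of the path, the Markov property gives

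$$\mathrm E_z(X_{\tau_n(B)}\mid\mathcal A_n)=h_B(Z_n),\qquad \mathrm E_z(h_B(Z_{n+1})\mid\mathcal A_n)=\mathrm E_z(X_{\tau_{n+1}(B)}\mid\mathcal A_n)=c_B(Z_n). \tag{1}$$

For a bounded stopping rule $\rho$, the first identity, used on each event $\{\rho=n\}$, shows that $h_B(Z_\rho)=\mathrm E_z(X_{\tau_\rho(B)}\mid\mathcal A_\rho)$. Hence $\mathrm E_zh_B(Z_\rho)$ exists. We never subtract expectations, so infinite values need no separate treatment.

**Theorem 1.** (Irle (2006, Theorem 2).) *Suppose that*

$$\mathrm E_zX_{\sigma_n}\to\mathrm E_zX_\sigma\quad\text{for all } z\in S \text{ and all stopping rules } \sigma_n\uparrow\sigma. \tag{C}$$

*Then, for every $z\in S$,*

(i) $h_{B^0}(z)\le h_{B^1}(z)\le\cdots\uparrow h_F(z)$,

(ii) $h_F(z)=v(z)$, *so that $\tau(F)$ is optimal.*

*Proof.* (a) We first show that, for every $B\in\mathcal S$,

$$h_{B^*}\ge\max(h_B,c_B). \tag{2}$$

The stopping rules

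$$\rho_n=\tau_n(B)\wedge\tau(B^*)$$

increase to $\tau(B^*)$, and $\rho_{n+1}=\rho_n$ outside the event $\{Z_n\in B,\ \tau(B^*)>n\}\in\mathcal A_n$. On this event we have $Z_n\in B\setminus B^*$, $\rho_n=n$ and, because $B^*\subseteq B$, $\rho_{n+1}=\tau_{n+1}(B)$. There, by (1),

$$\mathrm E_z(X_{\rho_{n+1}}\mid\mathcal A_n)=c_B(Z_n)>g(Z_n)=X_{\rho_n}.$$

Together with (C), this gives

$$\mathrm E_zX_{\rho_0}\le \mathrm E_zX_{\rho_1}\le\cdots\uparrow h_{B^*}(z).$$

The first term is $h_B(z)$. For $z\notin B^*$ the second term is $c_B(z)$, while for $z\in B^*$ we have $h_{B^*}(z)=g(z)\ge c_B(z)$. This proves (2).

The rules $\tau(B^k)$ increase and do not exceed $\tau(F)$. If their limit is a finite time $m$, then $Z_m$ lies in every $B^k$. Hence $\tau(B^k)\uparrow\tau(F)$, and (i) follows from (2) and (C).

(b) Let $\sigma$ be a stopping rule. By (1), the conditional expectation of $h_B(Z_{\sigma\wedge(n+1)})$ given $\mathcal A_n$ equals $h_B(Z_{\sigma\wedge n})$ on $\{\sigma\le n\}$ and $c_B(Z_{\sigma\wedge n})$ on $\{\sigma>n\}$. By (2), it is at most $h_{B^*}(Z_{\sigma\wedge n})$ in both cases. Using this $k$ times, we get

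$$\mathrm E_zX_{\sigma\wedge k}=\mathrm E_zh_{B^0}(Z_{\sigma\wedge k})\le\mathrm E_zh_{B^1}(Z_{\sigma\wedge(k-1)})\le\cdots\le\mathrm E_zh_{B^k}(Z_0)=h_{B^k}(z). \tag{3}$$

As $k\to\infty$, (C) and (i) yield $\mathrm E_zX_\sigma\le h_F(z)$, which proves (ii). ∎

**Remark 1.** The identity $F=\{g=v\}$ follows at once. On $F$ we have $v=h_F=g$, and on $B^k\setminus B^{k+1}$ we have $g<c_{B^k}\le v$.

**Remark 2.** Under (C), the iteration may be started from any $B^0\in\mathcal S$, with no change in part (a). If $Z_\sigma\in B^0$ on $\{\sigma<\infty\}$, then

$$\mathrm E_zh_{B^0}(Z_{\sigma\wedge k})=\mathrm E_zX_{\sigma\wedge\tau_k(B^0)}\to\mathrm E_zX_\sigma .$$

The inequalities in (3) therefore show that $\tau(F)$ is optimal among all such $\sigma$; compare Irle (2006, Remark 3) and Christensen *et al.* (2021, Theorem 2.2).

Condition (C) can fail even for finite $S$. Irle (2006, Corollary 1) handles finite $S$ by appealing to the existence theorem for optimal rules. Inequality (3) makes that appeal unnecessary.

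**Corollary 1.** *Assertions* (i) *and* (ii) *remain true if* (C) *is replaced by the condition that $\mathrm E_z\sup_n|X_n|<\infty$ for all $z$. In particular, they hold for finite $S$.*

*Proof.* If $\sigma_n\uparrow\sigma$, then $\limsup X_{\sigma_n}\le X_\sigma$, so $\limsup\mathrm E_zX_{\sigma_n}\le\mathrm E_zX_\sigma$ by Fatou's lemma. This half of (C) is enough for (2), for (3), and for $\lim_kh_{B^k}\le h_F\le v$.

To see that $v\le\lim_kh_{B^k}$, we use the familiar construction of $\varepsilon$-optimal rules; cf. Chow *et al.* (1971). Given $z$, $\sigma$ and $\varepsilon>0$, put

$$M_n=\mathrm E_z(X_\sigma\mid\mathcal A_n),\qquad \rho=\inf\{n\colon X_n\ge M_n-\varepsilon\}.$$

On $\{\sigma=n\}$ we have $M_n=X_n$, and on $\{\sigma=\infty\}$ martingale convergence gives $M_n\to\limsup X_n$. Thus $\rho$ is $\mathrm P_z$-almost surely finite. By dominated convergence and (3),

$$\mathrm E_zX_\sigma-\varepsilon=\mathrm E_zM_\rho-\varepsilon\le\mathrm E_zX_\rho=\lim_k\mathrm E_zX_{\rho\wedge k}\le\lim_kh_{B^k}(z).$$

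Since $\sigma$ and $\varepsilon$ are arbitrary, the claim follows. ∎

## 3. Applications

Inequality (3) also gives two standard quantitative properties of policy iteration. In both cases FII is run on the space–time chain $(Z_n,n)$, and values are taken at time $0$.

### 3.1. Finite horizon

Let the space–time chain be absorbed at time $N$, and let the pay-offs be integrable from every starting point. Then $X_\sigma=X_{\sigma\wedge N}$, and (C) holds by dominated convergence. Taking $k=N$ in (3) shows that $\tau(B^N)$ is already optimal, whatever the size of $S$.

### 3.2. Discounting

Let $X_n=\alpha^nf(Z_n)$, where $0<\alpha<1$ and $0\le f\le K<\infty$. Here $X_n\to0$, and (C) holds by bounded convergence. Since $X_\sigma\le X_{\sigma\wedge k}+K\alpha^{k+1}$, inequality (3) gives

$$0\le v-h_{B^k}\le K\alpha^{k+1}.$$

## 4. Discussion

The monotone sequence in part (a) is not new. It is a variant, indexed by time, of the successive postponements behind the first step of Irle's proof; see Christensen *et al.* (2021, Proposition 3.1). Its analogue also appears in Miclo and Villeneuve (2021, Lemma 8). Those proofs compare the limit of the sequence with its first term. The saving comes from also comparing it with the second term, which is the $c_B$ in (2).

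After its first step, Irle's proof has three more. It replaces an arbitrary rule by one that stops in $F$, proves that the earlier of two ordered rules stopping in $F$ is at least as good as the later, and combines these facts. The middle step needs two further approximations of stopping rules, one nested in the other; see Christensen *et al.* (2021, Section 4). The finite chain (3) replaces all three steps. Moreover, the first step is needed here only for an entrance time, rather than for an arbitrary rule stopping in $B$.

Miclo and Villeneuve (2021, Lemma 9, Proposition 10 and Theorem 13) show that each iterate is harmonic off its stopping set. They then pass to the limit, separately on and off $F$, to obtain an excessive function, and finish with a verification argument. Part (b) is a verification argument applied directly to the iterates. It needs no harmonicity, no excessive function and no interchange of a limit with the transition operator. The set $F$ enters the proof only through the relation $\tau(B^k)\uparrow\tau(F)$.
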